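# How to Answer Correlated Cardinality Queries with One Hash Key, and Keep Noise-Free Privacy for All but a Few

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (USENIX Security 2021) showed that a cardinality estimate computed from hidden Flajolet-Martin (FM) sketches is differentially private without added noise, once the cardinality exceeds a threshold. Their analysis allows one query per hash key. We determine, up to logarithmic factors, how many individuals must lose this protection in the worst case when one key serves many overlapping queries. We assume that the hash function is secret and random, and that the queries are fixed in advance.

Our main theorem concerns the distinct-sampling sketch with rate $p\le1/2$. For $\varepsilon\le p$, its single-query threshold is $O(N_0)$, where $N_0=p\ln(3/\delta)/\varepsilon^2$. We prove that for every dataset and every family of $q$ counting queries, the exact sketch answers give $(\varepsilon,\delta)$ per-instance differential privacy to all but $O(N_0\,q\log 2q)$ individuals. This bound does not depend on the size of the dataset or on how the queries overlap, and it holds even if no two individuals have the same record.

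Exceptions are unavoidable. For $q\ge C\log N$ queries on $N$ individuals, every accurate hash-based mergeable sketch of $s$ bits exposes a fraction $\widetilde\Omega(\min\{1,q/s\})$ of some dataset. Distinct sampling matches this up to factors polylogarithmic in $N$. FM sketches do not: $O(\log N)$ queries expose a third of a dataset at $\delta=\Omega(1/N)$, even with $\Theta(N)$ sketches that are never revealed.

## 1 Introduction

A sketch answers counting questions approximately, and its error is random. Differential privacy also relies on random error. Hu et al. [1] connected the two in their protocol for Private Distributed Cardinality Estimation (PDCE). Data parties build FM sketches under a secret hash key, and computation parties merge the sketches securely and reveal only the estimate. If the union is large enough, the error of the sketch already provides differential privacy.

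That result covers a single number. Applications usually need many related ones:

- **Periodic statistics.** A service reports daily, weekly and monthly active users. The windows overlap, and one visitor contributes to many reports.
- **Audience measurement.** Publishers report the reach of many combinations of sites. Sketches can be merged only if they share a key.
- **Surveys.** An agency draws one sample and publishes many tables from it.

Hu et al. explicitly leave out such correlated queries, and warn that privacy may fail for them [1, Section 5.2.1]. A fresh key for each query would require sketching the data again for each query, and the answers would no longer be mutually consistent.

Reusing the key certainly harms someone. If two queried sets differ only in Alice, unequal answers prove that she is present. The question is how far the harm spreads. Composition theorems do not apply, because all answers share the same randomness. Arguments based on hiding among identical records do not apply either, because $\log_2N$ queries can already give each of $N$ individuals a different record.

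**Contributions.** We call an individual *protected* if deleting their record changes the joint distribution of all answers only within the $(\varepsilon,\delta)$ bounds. Otherwise the individual is *exposed*. For a secret random hash function and queries fixed in advance, we prove the following.

- **Privacy without noise for arbitrary overlaps.** With distinct sampling at rate $p\le1/2$ and $\varepsilon\le p$, any $q$ queries expose $O(N_0\,q\log 2q)$ individuals, where $N_0=p\ln(3/\delta)/\varepsilon^2$ (Theorem 1). One can delete that many individuals so that the remaining dataset exposes nobody. With expected sample size $m$ and $\varepsilon=m/N$, the exposed fraction is $O(q\log(2q)\log(3/\delta)/m)$.
- **Nearly optimal.** For small $\delta$, the count is exact for this sketch up to a factor $O(\min\{\log q,\log N_0\})$ (Theorem 2). For $q\ge C\log N$, no accurate hash-based mergeable sketch of the same size improves the worst-case count by more than a polylogarithmic factor (Theorem 3).
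- **The choice of sketch matters.** With the estimator of [1], $O(\log N)$ queries, all on sets of size at least $N/3$, expose a third of a dataset at $\delta=\Omega(1/N)$ (Theorem 4). This holds for any number of sketches up to a constant fraction of $N$.

The guarantee is per individual and per dataset. The exposed set depends on the data and the queries, and we give no efficient algorithm to find it. We have not optimized the constants for deployment.

## 2 Related Work

Hu et al. [1], Choi et al. [2] and Smith et al. [3] proved that particular cardinality sketches are private under a secret hash function. Dickens, Thaler and Ting [4] extended this to hash-based order-invariant sketches. These theorems concern one set per key. Desfontaines et al. [5] showed that accurate mergeable sketches are not private against an adversary who can access and merge them. Other constructions add noise [6, 7].

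Our setting is closest to work on privacy from sampling. Chaudhuri and Mishra [8] analysed the release of a sample in terms of rare values. Li et al. [9], Gehrke et al. [10] and Bharadwaj and Cormode [11] combined sampling with suppression or generalization. In these results a person is protected by other records that the mechanism treats in essentially the same way. Theorem 1 needs no such records.

Duan [12] and Bhaskar et al. [13] studied exact answers on random data. Their results for several real linear queries use Gaussian data or Gaussian approximation. Elkordy et al. [14] bounded the mutual information leaked by secure aggregation. A central limit theorem or a mutual information bound alone does not give a negligible $\delta$. Exact integer answers can also reveal divisibility relations that a Gaussian model does not see. To our knowledge, no earlier result gives negligible $\delta$ for arbitrary overlapping counts without added noise.

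Our proof combines several known ideas.

- Entropy growth controls the effect of translating a random walk [15, 16]. Gribelyuk et al. [17] used a related information argument to bound the number of significant coordinates of an integer linear sketch.
- Peeling a set down to a well-connected core is in the spirit of Benczúr and Karger [18].
- The extraction of a fair coin from two overlapping distributions underlies Mineka's coupling [19]. Similar mixture decompositions are used for shuffling [20].
- The privacy of binomial noise is due to Dwork et al. [21].

Theorem 2 uses Lindström's coin-weighing method [22]. Cohen et al. [23] attack the accuracy of cardinality sketches with adaptive queries. Our attacks are non-adaptive and concern privacy.

## 3 Preliminaries

### 3.1 Datasets and Queries

A dataset $D$ consists of $N$ individuals. The $q$ queries ask for the sizes of subsets $S_1,\dots,S_q\subseteq D$, which are fixed independently of the hash function. The *pattern* $v_x\in\{0,1\}^q$ records which of these sets contain $x$. Individuals with pattern zero affect no answer, so we ignore them. We write $D-x$ for the dataset with $x$ deleted from every set.

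### 3.2 Sketches

As in [1, 4], we model the keyed hash function as a random function that the adversary does not know.

A *hash-based mergeable sketch of $s$ bits* has at most $2^s$ states and a merge operation $\vee$ that is associative, commutative and idempotent. Individuals are hashed to independent, identically distributed states. The sketch of a set is the merge of its members' states, and the estimate is a fixed function of the sketch.

In an *FM sketch* [24] of width $w$, an individual receives level $l$ with probability $2^{-l-1}$ for $0\le l\le w-2$, and level $w-1$ otherwise. Let $z(S)$ be the least nonnegative integer that is not the level of a member of $S$. The protocol of [1] keeps $m$ independent sketches, which we call *rows*, and releases
$$Z^{\mathrm{FM}}(S)=z_1(S)+\dots+z_m(S).$$

In *distinct sampling* [25] at a fixed rate $p$, each individual receives an independent bit $b_x$ with mean $p$. The answer for $S$ is $\sum_{x\in S}b_x$. Dividing by $p$ gives an unbiased estimate of $|S|$ with relative standard deviation at most $1/\sqrt{p|S|}$.

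### 3.3 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if every event $E$ satisfies $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$.

**Definition 1** (per-instance differential privacy; see [26]). *An individual $x\in D$ is $(\varepsilon,\delta)$-protected in $D$ if the joint outputs on $D$ and on $D-x$ are $(\varepsilon,\delta)$-indistinguishable. Otherwise $x$ is $(\varepsilon,\delta)$-exposed.*

The adversary may know $v_x$ and every other record. The only randomness is that of the hash function.

### 3.4 Standard Inequalities

We write $\Delta$ for statistical distance. Entropy $H$ and divergence $\mathrm{KL}$ are measured in nats. We use the following facts; see [27] for the first three.

- Pinsker's inequality: $\mathrm{KL}(P\|Q)\ge2\Delta(P,Q)^2$.
- An integer random variable with variance at most $\nu$ has entropy at most $\frac12\ln(2\pi e(\nu+\frac1{12}))$.
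- $\Pr[\mathrm{Bin}(g,p)=j]\ge e^{-g\,\mathrm{KL}(j/g\|p)}/(g+1)$, and the binary divergence satisfies $\mathrm{KL}(u\|p)\le(u-p)^2/(p(1-p))$.
- Hoeffding's inequality: each tail of $\mathrm{Bin}(g,1/2)$ at distance $u$ from the mean has probability at most $e^{-2u^2/g}$.

## 4 The Protocol

### 4.1 Overview

We keep the architecture of [1] and change the sketch. Honest Data Parties (DPs) observe individuals. Computation Parties (CPs), at least one of them honest, run a generic secure computation such as SPDZ [28]. Each DP records one or more *base sets*, for example one per day. A query is any expression in the base sets built from unions, intersections and differences.

### 4.2 Initialization Phase

The parties fix a bound $N_{\max}\ge N$, an integer $m\le N_{\max}/2$, the rate $p=m/N_{\max}$ and a fingerprint length $f$. The DPs agree once on a secret key. It assigns each individual a sampling bit $b_x$ and an independent $f$-bit fingerprint.

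### 4.3 Data Collection Phase

For each base set, the DP stores the distinct fingerprints of the individuals with $b_x=1$. It pads the list to $2m$ entries, or records an overflow if the list is longer. It then secret-shares the result among the CPs. This sketch has $O(mf)$ bits.

### 4.4 Data Aggregation Phase

For each query, the CPs securely count the distinct fingerprints that satisfy it. They reveal only these counts and add no noise.

For $G\subseteq D$, write
$$Z_G=\sum_{x\in G}b_xv_x\in\mathbb Z^q .$$
The output equals $Z_D$ unless more than $2m$ individuals are sampled or two sampled fingerprints collide. By the Chernoff and union bounds, this has probability at most $\eta=e^{-m/3}+m^22^{-f}$. We therefore analyse $Z_D$. Passing to the protocol's output adds at most $(1+e^\varepsilon)\eta$ to $\delta$.

## 5 Privacy Analysis

### 5.1 Intuition

When $x$ is sampled, the output moves by $v_x$. Other individuals can hide this movement even if none of them has pattern $v_x$, because different samples can have the same sum.

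**Definition 2.** *A set $G\subseteq D-x$ covers $x$ if $\Delta(Z_G,\,Z_G+v_x)\le1/2$.*

Adding an independent summand cannot increase statistical distance, so a superset of a cover is a cover.

The proof has three steps. An uncovered individual adds entropy to the sum, and $q$ counts can hold little entropy, so few individuals lack a cover. A random colouring then shows that few individuals lack $k$ disjoint covers. Finally, disjoint covers contain independent fair coins that each move the output by exactly $v_x$. These coins supply binomial noise in the direction that matters to $x$.

In the lemmas we allow the independent bits $b_x$ to have different means $p_x\in(0,1)$, and we put
$$\nu(G)=\sum_{x\in G}p_x(1-p_x).$$

### 5.2 Finding a Single Cover

**Lemma 1.** *Let $x_1,\dots,x_n$ be distinct individuals whose patterns lie in a subspace $V\subseteq\mathbb R^q$ of dimension $r\ge1$. Suppose that no $x_i$ is covered by $\{x_{i+1},\dots,x_n\}$. Then $\nu(\{x_1,\dots,x_n\})\le7r\ln(2r)$.*

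*Proof.* Let $G_i=\{x_i,\dots,x_n\}$, let $G_{n+1}=\emptyset$, and let $\nu=\nu(G_1)$. Fix $i$ and write $x=x_i$. Let $P_0$ and $P_1$ be the distributions of $Z_{G_{i+1}}$ and $Z_{G_{i+1}}+v_x$. By hypothesis, $\tau=\Delta(P_0,P_1)>1/2$.

The distribution of $Z_{G_i}$ is $P=(1-p_x)P_0+p_xP_1$. Since $P_0$ and $P_1$ have the same entropy, Pinsker's inequality gives
$$
\begin{aligned}
H(Z_{G_i})-H(Z_{G_{i+1}})&=(1-p_x)\mathrm{KL}(P_0\|P)+p_x\mathrm{KL}(P_1\|P)\\
&\ge2(1-p_x)p_x^2\tau^2+2p_x(1-p_x)^2\tau^2\\
&\ge p_x(1-p_x)/2 .
\end{aligned}
$$
Summing over $i$ gives $H(Z_{G_1})\ge\nu/2$.

On the other hand, some $r$ coordinates determine every vector of $V$. Each coordinate of $Z_{G_1}$ is an integer with variance at most $\nu$. Hence $H(Z_{G_1})\le\frac r2\ln(2\pi e(\nu+\frac1{12}))$, and so
$$\nu\le r\ln(17.1\nu+1.5).\tag{1}$$
At $\nu=7r\ln(2r)$, the logarithm in (1) is at most
$$\ln(122\,r\ln(2r))\le3.12+2\ln(2r)<7\ln(2r),$$
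so (1) fails. The ratio $\ln(17.1\nu+1.5)/\nu$ is decreasing, so (1) also fails for every larger $\nu$. □

### 5.3 Finding Multiple Covers

**Lemma 2.** *Let $x_1,\dots,x_n$ be distinct individuals whose patterns lie in a subspace of dimension $r\ge1$. Suppose that no $x_i$ has $k$ pairwise disjoint covers inside $\{x_{i+1},\dots,x_n\}$. Then $\nu(\{x_1,\dots,x_n\})\le28kr\ln(2r)$.*

*Proof.* Colour the individuals independently and uniformly with $2k$ colours. Call $x_i$ *bare* if the later individuals of its own colour do not cover it.

Fix the colours of $x_{i+1},\dots,x_n$. Their colour classes are disjoint, so at most $k-1$ of them cover $x_i$. The colour of $x_i$ is still uniform, so $x_i$ is bare with probability greater than $1/2$. The expected value of $\nu$ on the bare individuals is therefore at least $\nu(\{x_1,\dots,x_n\})/2$.

For any colouring, consider the bare individuals of one colour, in their original order. They satisfy the hypothesis of Lemma 1, because a subset of a non-cover is a non-cover. Thus the value of $\nu$ on all bare individuals is always at most $2k\cdot7r\ln(2r)$. Comparing the two bounds proves the lemma. □

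### 5.4 From Covers to Binomial Noise

**Lemma 3.** *Let $0<\gamma\le1$, $0<\delta<1$ and $k=\lceil200\ln(3/\delta)/\gamma^2\rceil$. Suppose that $x$ has $k$ pairwise disjoint covers in $D-x$. Let $b$ be an independent bit with mean $\pi\in(0,1]$. Then $Z_{D-x}$ and $Z_{D-x}+bv_x$ are $(\pi\gamma,\delta)$-indistinguishable.*

*Proof.* Write $v=v_x$.

*Extracting one coin.* Let $\mu$ be the distribution of $Z_G$ for a cover $G$, and set $\omega(z)=\min\{\mu(z),\mu(z+v)\}$. The total mass of $\omega$ is $1-\Delta(Z_G,Z_G+v)\ge1/2$. Let $\bar\omega$ be its normalization, so that $\bar\omega\le2\omega$. Then
$$\frac12\cdot\frac{\bar\omega(z)+\bar\omega(z-v)}2\le\frac{\omega(z)+\omega(z-v)}2\le\mu(z).$$
The left side has total mass $1/2$. Subtracting it from $\mu$ leaves $\mu'/2$ for some distribution $\mu'$.

Consequently $Z_G$ has the distribution of $W+\xi\beta v$, generated as follows. Draw a fair bit $\xi$. Draw $W$ from $\bar\omega$ if $\xi=1$, and from $\mu'$ otherwise. Draw a fair bit $\beta$ independently of $(W,\xi)$.

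*Combining the coins.* Apply this decomposition independently to the $k$ covers. Let $R$ be the sum of the $k$ variables $W$ and the contributions of the individuals of $D-x$ outside the covers. Then $Z_{D-x}$ has the distribution of $R+Bv$, where
$$J=\sum_i\xi_i\sim\mathrm{Bin}(k,1/2),\qquad B=\sum_i\xi_i\beta_i .$$
Given $(R,J)$, the variable $B$ has distribution $\mathrm{Bin}(J,1/2)$.

Consider the randomized map that takes $(J,t)$, draws $R$ from its distribution given $J$, and returns $R+tv$. It sends $(J,B)$ to $Z_{D-x}$, and $(J,B+b)$ to $Z_{D-x}+bv$. It therefore suffices to compare these two pairs.

*Comparing the binomials.* Call $(J,t)$ *typical* if $J\ge k/4$ and $|t-(J+1)/2|\le\gamma J/9$. At a typical point $J-t+1\ge7J/18$. The ratio of the second distribution to the first is
$$1-\pi+\pi\frac{t}{J-t+1}=1+\pi\,\frac{2t-J-1}{J-t+1}.$$
This differs from 1 by at most $4\pi\gamma/7$. Since $\pi\gamma\le1$, it lies in $[e^{-\pi\gamma},e^{\pi\gamma}]$.

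Under either distribution, $|t-(J+1)/2|\le|B-J/2|+1/2$. If $J\ge k/4$, then $\gamma J\ge45$, and so $\gamma J/9-1/2\ge\gamma J/10$. By Hoeffding's inequality, the probability of an atypical point is at most
$$e^{-k/8}+2e^{-\gamma^2k/200}\le\delta .$$
Both inequalities of indistinguishability follow. □

### 5.5 The Main Theorem

**Theorem 1.** *Let $0<\varepsilon\le p\le1/2$ and $0<\delta<1$, and put $N_0=p\ln(3/\delta)/\varepsilon^2$. For every dataset $D$ and every fixed family of $q$ queries, answered by distinct sampling at rate $p$, there is a set $X\subseteq D$ with the following properties.*

1. *Every $x\in D\setminus X$ is $(\varepsilon,\delta)$-protected in $D$. It is also protected in $D\setminus X$, and in every other dataset that contains $D\setminus X$.*
2. *For every subspace $V\subseteq\mathbb R^q$ of dimension $r\ge1$,*
$$|\{x\in X:v_x\in V\}|\le12000\,N_0\,r\ln(2r).$$

*In particular, at most $12000\,N_0\,q\ln(2q)$ individuals are exposed.*

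*Proof.* Let $\gamma=\varepsilon/p$, and take $k$ from Lemma 3. Starting from $D$, repeatedly remove an individual who does not have $k$ disjoint covers among those who remain. Stop when there is no such individual, and let $X$ be the set removed.

Every $x\notin X$ has $k$ disjoint covers inside $D\setminus X$. These covers are present in any dataset that contains $D\setminus X$. Lemma 3 with $b=b_x$ and $\pi=p$ gives property 1.

For property 2, list the members of $X$ with patterns in $V$ in their order of removal. This list satisfies the hypothesis of Lemma 2. Each member contributes $p(1-p)\ge p/2$ to $\nu$, so the list has length at most $56kr\ln(2r)/p$. Finally,
$$k\le201\,p^2\ln(3/\delta)/\varepsilon^2=201\,pN_0,$$
and $56\cdot201<12000$. □

The removal process is only part of the proof, and the protocol does not run it. Members of $X$ keep the trivial $(0,p)$ guarantee, since they are sampled with probability $p$.

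### 5.6 Consequences

**One query.** For $q=1$ all individuals are interchangeable, so everyone is protected once $N\ge12000N_0$. With $p=m/N$, this condition reads $N\ge C\sqrt{m\ln(3/\delta)}/\varepsilon$. The thresholds computed numerically for FM in [1, Table 2] show approximately the same dependence on $m$ and $\varepsilon$.

**Distinct records.** The same reasoning applies whenever permutations of the queries make all individuals equivalent. For example, take one individual for each three-element subset of the $q$ queries. No two patterns coincide, yet everyone is protected once $\binom q3>12000N_0\,q\ln(2q)$.

**The price of reusing the key.** Let $p=m/N\le1/2$, and let $\phi\ge12000\,q\ln(2q)\ln(3/\delta)/m$. Theorem 1 protects all but a fraction $\phi$ of the individuals with
$$\varepsilon=\frac1N\sqrt{\frac{12000\,m\,q\ln(2q)\ln(3/\delta)}{\phi}} .$$
With a fresh key for each of $q$ sets of size $\Theta(N)$, advanced composition [29] gives order $\sqrt{mq}/N$, up to logarithmic factors. For 99% of the individuals, reusing the key thus costs at most logarithmic factors in comparison.

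**Long-running releases.** Suppose each individual belongs only to queries within some run of $r$ consecutive indices. The patterns that start in a given block of $r$ indices span at most $2r$ dimensions. So each block accounts for $O(N_0\,r\log 2r)$ exposed individuals, however long the key remains in use.

**Adaptive use of a fixed family.** Suppose the patterns of a fixed family of queries have rank $r$. Then $O(N_0\,r\log2r)$ individuals are exposed even if the whole family is answered. By post-processing, the same bound holds for any number of adaptive choices from that family.

The analysis also covers two settings without a sketch.

**Corollary 1 (samples of fixed size).** *Publish $q$ fixed counts on a uniformly random sample of exactly $m$ individuals, where $1\le m\le N/2$. Let $\varepsilon\le p=m/N$. All but $12000N_0(q+1)\ln(2q+2)$ individuals are $(\varepsilon,(N+1)\delta)$-protected.*

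*Proof.* Add the query $D$, apply Theorem 1, and condition on its answer being $m$. This event has the same probability on $D$ and on $D-x$, because the ratio of the two probabilities is $N(1-p)/(N-m)=1$. That probability is at least $1/(N+1)$. Divide the privacy inequalities by it. □

**Corollary 2 (exact answers on uncertain data).** *Let individuals hold independent secret bits $b_x$ with means in $[c,1-c]$, where $c>0$. Publish $q$ fixed subset sums exactly, and let $0<\gamma\le1$. For all but $O(q\log(2q)\log(3/\delta)/(c\gamma^2))$ individuals $x$, the output distributions given $b_x=0$ and given $b_x=1$ are $(\gamma,\delta)$-indistinguishable.*

*Proof.* Run the same removal process. Apply Lemma 2 with $p_x(1-p_x)\ge c/2$, and Lemma 3 with $\pi=1$. □

Reconstruction attacks show that sufficiently many accurate answers reveal almost every secret bit [30]. Corollary 2 is a converse for independent bits and non-adaptive queries.

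## 6 Lower Bounds

### 6.1 Distinct Sampling

We first show that neither $N_0$ nor $q\log q$ can be removed from Theorem 1.

**Theorem 2.** *Let $q\ge2$, $p\le1/2$, $\varepsilon\le\min\{p,1/8\}$, $\delta\le\varepsilon^{12}$ and $N_0\ge200/\varepsilon$. There are a dataset and at most $q$ queries for which distinct sampling leaves*
$$\Omega\!\left(N_0\,q\left(1+\frac{\log q}{\log N_0}\right)\right)$$
*individuals $(\varepsilon,\delta)$-exposed.*

*Proof.* Put $L=\ln(3/\delta)$ and $g=\lfloor N_0/100\rfloor\ge1/\varepsilon$.

*One group.* We claim that revealing the sampled count of a group of $g$ individuals exposes all of them. Let $P=\mathrm{Bin}(g,p)$, $Q=\mathrm{Bin}(g-1,p)$ and $j=\lceil g(p+4\varepsilon)\rceil\le g$. Then $4\varepsilon\le j/g-p\le5\varepsilon$, and
$$Q(j)=P(j)\frac{1-j/g}{1-p}\le(1-4\varepsilon)P(j).$$
Hence $P(j)-e^\varepsilon Q(j)\ge2\varepsilon P(j)$. By Section 3.4,
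$$P(j)\ge\frac{e^{-50g\varepsilon^2/p}}{g+1}\ge\frac{100\varepsilon^2e^{-L/2}}L .$$
Since $\varepsilon^3\ge e^{-L/4}$ and $e^{L/4}\ge L/4$, we obtain $P(j)-e^\varepsilon Q(j)\ge50e^{-L}>\delta$. This proves the claim.

*Many groups.* Let $a=\lfloor\log_2q\rfloor$ and $h=\lceil\log_2(g+1)\rceil$. Index the queries by the subsets $U\subseteq[a]$. For each nonempty $A\subseteq[a]$ and each $0\le i<\lceil|A|/h\rceil$, create a separate group $(A,i)$ of $g$ individuals.

Choose a family $\mathcal F_{A,i}$ of $2^{hi}$ subsets $U\subseteq A$ with $|A\setminus U|$ even. This is possible because $hi\le|A|-1$. Put group $(A,i)$ in query $U$ exactly when $U\cap A\in\mathcal F_{A,i}$.

Write $Z(U)$ for the answer to query $U$, and consider
$$\sum_{U\subseteq A}(-1)^{|A\setminus U|}Z(U).$$
If $A\not\subseteq A'$, the contributions of a group $(A',i)$ cancel in pairs. The group $(A,i)$ contributes $2^{hi}$ times its sampled count, and that count is less than $2^h$.

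Process the sets $A$ in decreasing order of size. After subtracting the known contributions of strict supersets of $A$, read off the counts of the groups $(A,i)$ as digits in base $2^h$. This recovers every group's count, both on $D$ and on each $D-x$. So every individual is exposed. The number of groups is
$$\sum_{A\ne\emptyset}\lceil|A|/h\rceil\ge\max\{2^a-1,\ a2^{a-1}/h\},$$
which gives the bound. □

### 6.2 All Hash-Based Mergeable Sketches

The next two attacks recover a codeword that names an individual.

**Lemma 4.** *Let each member $x$ of a group of size $g$ receive a codeword $c_x\in\{0,1\}^t$ that affects only $x$'s pattern. Suppose a fixed decoder has the following property: for every assignment of codewords and every member $x$, it returns $c_x$ from the output on $D$ with probability at least $\theta$. If $e^\varepsilon g2^{-t}+\delta<\theta$, then some assignment leaves the whole group $(\varepsilon,\delta)$-exposed.*

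*Proof.* Choose the codewords independently and uniformly. The output on $D-x$ is independent of $c_x$, so on $D-x$ the decoder returns $c_x$ with probability $2^{-t}$ on average. For some assignment, these $g$ probabilities therefore sum to at most $g2^{-t}$. For each $x$, the event that the decoder returns $c_x$ then violates the privacy inequality. □

**Theorem 3.** *Consider a hash-based mergeable sketch of $s$ bits. Suppose that on sets of size $n$ and of size $2n$, its estimate is within 25% of the truth with probability at least $2/3$. Let $t=\lceil3\log_2n\rceil+5$. There are a dataset of at most $4n$ individuals and at most $q$ fixed queries, each of size at least $n$, for which at least*
$$\min\left\{n,\ \left\lfloor\frac{q-1}t\right\rfloor\frac n{2(s+\ln6n)}\right\}$$
*individuals are $(\ln n,\,1/(24n))$-exposed.*

*Proof.* Write $Y(S)$ for the estimate. Nested sets of sizes $n$ and $2n$ have different estimates with probability at least $1/3$. Insert the $n$ additional elements one at a time. By the union bound and symmetry, there is a set $S$ with $n\le|S|<2n$ such that every $x\notin S$ satisfies
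$$\Pr[Y(S\cup\{x\})\ne Y(S)]\ge1/(3n).$$

Say that a state $\sigma$ *absorbs* an individual if merging that individual's state leaves $\sigma$ unchanged. Let $u(\sigma)$ be the probability that a fresh individual is not absorbed. The sketch of $S$ can equal $\sigma$ only if $\sigma$ absorbs all of $S$, which has probability at most $e^{-nu(\sigma)}$. Put $u_0=(s+\ln6n)/n$. By a union bound over the states, the sketch of $S$ has $u>u_0$ with probability at most $1/(6n)$.

Take a group $G$ of $g=\lceil1/(2u_0)\rceil\le n$ new individuals, with codewords of length $t$. Let $G_j$ contain those whose $j$-th bit is 1. Query $S$ and $S\cup G_1,\dots,S\cup G_t$. The decoder sets bit $j$ to 1 exactly when $Y(S\cup G_j)\ne Y(S)$.

Fix $x\in G$. With probability at least $1/(6n)$, the sketch of $S$ has $u\le u_0$ and adding $x$ changes the estimate. Given this, the sketch of $S$ absorbs all other members of $G$ with probability at least $1-(g-1)u_0\ge1/2$. The decoder then returns $c_x$. Lemma 4 applies with $\theta=1/(12n)$, because
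$$n\cdot g2^{-t}+\frac1{24n}\le\frac1{32n}+\frac1{24n}<\frac1{12n}.$$

Finally, use $\min\{\lfloor(q-1)/t\rfloor,\lceil n/g\rceil\}$ disjoint copies of $G$, all with the same set $S$. Each copy has its own $t$ queries. □

To compare the bounds, take $C\log^2n\le s\le n$ for a large constant $C$, and $t<q\le n$. The protocol of Section 4 fits in $s$ bits with $N_{\max}=4n$, $f=\Theta(\log n)$ and $m=\Theta(s/\log n)$. At $\varepsilon=p$ and $\delta=O(n^{-2})$, Theorem 1 shows that it exposes $O((qn/s)\log^3n)$ individuals. This is within a factor $O(\log^4n)$ of Theorem 3, although the lower bound allows far weaker privacy parameters.

### 6.3 FM Sketches

In distinct sampling, the contributions of different individuals add up. In an FM row they interact. An analyst can use a small group to isolate one row, and then read a codeword from that row.

**Theorem 4.** *Let $n=2^a$, $1\le m\le n/6$ and $w\ge a+2$. There are a dataset of at most $3n$ individuals and $6a+22$ fixed queries, each of size at least $n$, with the following property. Releasing only $Z^{\mathrm{FM}}$ for these queries, under one key, leaves $n$ individuals $(\ln n,\,1/(2000n))$-exposed.*

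*Proof.* Take disjoint sets $A,B,G$ with $|A|=|B|=n$ and $|G|=g=\lfloor n/(6m)\rfloor\ge n/(12m)$. Give the members of $A$ codewords of length $t=3a+11$. Let $S_j$ consist of $B$ and the members of $A$ whose $j$-th bit is 1. Query $S_j$ and $S_j\cup G$ for every $j$. The decoder sets bit $j$ to 1 exactly when these two answers are equal.

Call a row *touched* if some member of $G$ has a level that no member of $B$ has. An untouched row contributes equally to $S_j$ and $S_j\cup G$. A given member of $G$ has such a level with probability at most
$$\frac2n+\sum_{i\ge1}\frac{2^i}ne^{-2^i}\le\frac3n .$$
The first term accounts for the levels at least $a-1$, and the sum for the levels $a-1-i$. So a row is touched with probability at most $3g/n\le1/(2m)$.

Fix $x\in A$. Call a row *revealing* if the following conditions hold.

1. The individual $x$ has level $a$.
2. No other member of $A\cup B$ has level $a$, and $B$ occupies every level below $a$.
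3. One member of $G$ has level $a$, and all its other members have lower levels.

These conditions concern disjoint sets of individuals, so they are independent. The first has probability $1/(2n)$. The third has probability $\frac g{2n}(1-1/n)^{g-1}\ge\frac{5g}{12n}$.

For the second, level $a$ is avoided with probability $(1-1/(2n))^{2n-1}\ge1/3$. Given this, $B$ misses a lower level with probability at most $\sum_{i\ge0}e^{-2^i}<0.53$. Multiplying the bounds, a row is revealing with probability at least $g/(32n^2)$.

Consider a revealing row. If $x\notin S_j$, then $z(S_j)=a<z(S_j\cup G)$. If $x\in S_j$, then $S_j$ already occupies every level of $G$, and so $z(S_j)=z(S_j\cup G)$. Hence the decoder returns $c_x$ whenever one row is revealing and all the others are untouched.

A revealing row is touched, so these events are disjoint for different rows. Their total probability is at least
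$$m\cdot\frac g{32n^2}\cdot\frac12\ge\frac1{768n}.$$
Apply Lemma 4 to the group $A$. Its condition holds because
$$n\cdot n2^{-t}+\frac1{2000n}=\frac1{2048n}+\frac1{2000n}<\frac1{768n}.\qquad\square$$

Each pair of queries asks how many new elements $G$ adds to a set. This is the kind of correlated query that Hu et al. exclude, so Theorem 4 shows that their restriction cannot simply be dropped. On the same dataset, distinct sampling with $p=m/N$ has the same order of accuracy. At $\varepsilon=p$ and $\delta=N^{-2}$, it exposes only a fraction $O(\log^2N\log\log N/m)$.

## 7 Conclusion and Future Work

Privacy from sketching error extends to arbitrary overlapping counts under one secret key, provided that the queries are fixed in advance and the sketch is chosen suitably. For distinct sampling, the number of exposed individuals is at most the single-query threshold times $O(q\log 2q)$. In the parameter range of Section 6.2, no hash-based mergeable sketch of the same size does substantially better, and FM sketches can do much worse.

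We leave two questions open. The first is whether one can efficiently find a small superset of the exposed individuals, which would allow a release to be audited before publication. The second is whether those individuals can be suppressed by a rule that is itself stable under the addition of one record. Such a rule would give worst-case differential privacy while every published answer remains an exact count of real records.
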